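# Online Adaptive Mahalanobis Distance Estimation in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Reddy and Song introduced the problem of estimating the Mahalanobis distances $\|U(q-x_i)\|_2$ from adaptive queries $q$ to $n$ points in $\mathbb R^d$, while both the points and the $k\times d$ matrix $U$ change. Known methods either spend $\Omega(kd)$ time on each new point or pay a factor polynomial in the number of queries. We remove both costs. Our data structure replaces a point in $\tilde O(d/\epsilon^2)$ worst-case time and returns $(1\pm\epsilon)$-estimates of all $n$ distances in $\tilde O((n+d)/\epsilon^2)$ time, even when every update and query is adaptive. It is built in $\tilde O(kd+nd/\epsilon^2)$ time, and it samples a point proportionally to its distance in $\tilde O(d)$ time. For constant $\epsilon$, these four bounds equal the size of the operation's input and output, up to logarithmic factors.

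## 1 Introduction

A matrix $U\in\mathbb R^{k\times d}$ with $k\le d$ defines the Mahalanobis distance $\|x-y\|_A=\|U(x-y)\|_2$, where $A=U^\top U$. In online metric learning, the matrix and the data change over time, often in response to distances reported earlier. A Johnson–Lindenstrauss (JL) sketch estimates these distances quickly, but its guarantee fails once the inputs depend on its answers. Qin, Reddy and Song [QRS23] therefore posed the following problem.

**Definition 1 (Online Adaptive Mahalanobis Distance Estimation).** Maintain $U$ and $x_1,\dots,x_n\in\mathbb R^d$ under these operations.

- Initialize$(U,x_1,\dots,x_n,\epsilon,\delta)$ preprocesses the input.
- UpdateU$(u,a)$ adds $u^\top$ to row $a$ of $U$.
- UpdateX$(z,i)$ replaces $x_i$ by $z$.
- QueryAll$(q)$ returns a $(1\pm\epsilon)$-estimate of $d_i=\|q-x_i\|_A$ for every $i$.
- QueryPair$(i,j)$ returns a $(1\pm\epsilon)$-estimate of $\|x_i-x_j\|_A$.
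- SampleExact$(q)$ returns $i$ with probability $d_i/\sum_jd_j$, or $\bot$ if all $d_j$ are zero.

We let a computationally unbounded adversary choose $Q$ operations, each after seeing all earlier answers. The table compares our main result, Theorem 14, with earlier bounds for constant $\epsilon$. Logarithmic factors are omitted, and $\mathcal T_{\rm mat}$ is the time to multiply a $k\times d$ matrix by a $d\times n$ matrix.

| | Initialize | UpdateU | UpdateX | QueryAll |
|---|---|---|---|---|
| [QRS23] | $nkd^2$ | $nd^2$ | $kd^2$ | $nkd$ |
| [CN22], run on the images $Ux_i$ | $\mathcal T_{\rm mat}$ | $nd$ | $kd$ | $n+kd$ |
| JL sketch (not adaptive) | $(n+k)d$ | $nd$ | $d$ | $n+d$ |
| **Theorem 14** | $(n+k)d$ | $nd$ | $d$ | $n+d$ |

Thus adaptivity costs only logarithmic factors in these four operations. Precomputing a sketch of $U$ can speed up the queries in the second row, but that approach still needs every image $Ux_i$. We avoid computing the images.

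We also repair and speed up SampleExact, for which [QRS23] claims $\tilde O(kd)$ time. Their SubSum routine computes $\sum_i\|q-x_i\|_A$ from $\sum_ix_i$, which does not determine it. For $U=(1)$, $q=0$, $x_1=1$ and $x_2=-1$, it returns $0$ instead of $2$.

The comparison has three qualifications.

- Our adversary sees the answers but not the memory. The Euclidean guarantee of [CN22] also tolerates an adversary who sees the memory.
- When $\epsilon$ is small and $k\ll d$, storing the images gives a faster UpdateU: $\tilde O(nd+nk/\epsilon^2)$, against our $\tilde O(nd/\epsilon^2)$.
- QueryPair in [QRS23] takes $\tilde O(\epsilon^{-2})$ time and is not claimed to be adaptive. We keep that bound for non-adaptive updates, and for adaptive updates when $n\le d$. In the remaining case we need $\tilde O(d/\epsilon^2)$ time.

**Roadmap.** Section 2 covers earlier work, Section 3 collects standard tools, and Section 4 outlines the proof. Section 5 shows how to use a sketch without revealing it. Section 6 builds a static data structure, and Section 7 makes it dynamic. Section 8 treats sampling, and Section 9 concludes.

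## 2 Related Work

**Approximate adaptive distance estimation.** Cherapanamjeri and Nelson [CN20] introduced the problem for $\ell_p$ norms. For Euclidean distances in $\mathbb R^k$, they later obtained insertion time $\tilde O(k/\epsilon^2)$ and query time $\tilde O((n+k)/\epsilon^2)$ [CN22]. Differential privacy gives general reductions to the non-adaptive case [HKM+20, CSW+23]. These keep about $\sqrt Q$ copies of a sketch, and every copy must be updated.

**Sketching against an adversary.** An estimator that sees only a fixed, compressing linear sketch can be broken adaptively [HW13]. A nearly quadratic number of queries in the sketch dimension suffices [CS26]. These attacks do not apply here, because we also read the stored data.

The idea of making the output law independent of the internal randomness is known. Van den Brand et al. [BGJ+22] do this by simulating Gaussian noise, and Andoni et al. [AHKO26] by fair near-neighbor sampling. A sketched tree followed by an acceptance step appears in [SDP26, Lemma 6.1]. Lemma 6 and the procedure Row below are instances of this idea. Our main contribution is to release all $n$ estimates in this way, in far less time than it takes to check each one.

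**Other ingredients.** Fitting a query against a sketch of the data, centered at a near neighbor, comes from terminal embeddings [NN19, CN21]. Repeatedly correcting an error chosen by the exponential mechanism is the pattern of MWEM [HLM12]. We also use $\ell_2$-sampling estimates of inner products [CHW12], length-squared row sampling [DKM06], random landmarks [Bou85, TZ05], and the worst-case logarithmic method [OvL81].

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle v,w\rangle_A=\langle Uv,Uw\rangle$, and $U_a$ for row $a$ of $U$. We pad $U$ with zero rows so that $k$ is a power of two. Real arithmetic, elementary functions, and uniform and Gaussian draws have unit cost.

For a large absolute constant $C_0$, set
$$\lambda=\Big\lceil C_0\log\frac{2ndQ}{\epsilon\delta}\Big\rceil,\qquad T=\lceil 500\lambda^3/\epsilon\rceil^2,\qquad \theta=T^{-1/2}.$$
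The notation $\tilde O$ hides powers of $\lambda$, so $T=\tilde O(\epsilon^{-2})$. *Polynomially many* means $(2ndQT)^{O(1)}$, and *negligible* means at most $(2ndQT)^{O(1)}e^{-\lambda}$. The exponents never depend on $C_0$. Hence a large enough $C_0$ makes our final negligible error at most $\delta$.

### 3.2 Background

**Lemma 2 (Gaussian concentration).** If $g\sim\mathcal N(0,I_m)$ and $\alpha\in(0,1)$, then
$$\Pr\big[\,\big|\|g\|^2/m-1\big|>\alpha\big]\le2e^{-m\alpha^2/8},\qquad \Pr\big[\,\big|\sqrt{\pi/2}\,\|g\|_1/m-1\big|>\tfrac12\big]\le 2e^{-m/(4\pi)}.$$

**Lemma 3 (Fast JL; [KW11, Theorem 3.1] with [FR13, Theorem 12.32]).** For $N,J\ge1$ and $\alpha\in(0,1)$, there is a random matrix $P$ with $N$ columns and $O(\alpha^{-2}(\lambda+\log J)(\lambda+\log^4N))$ rows with the following property. For any $J$ fixed vectors, with probability at least $1-2e^{-\lambda}$, it preserves all their squared norms within $1\pm\alpha$. It can be drawn, or applied to a vector, in $O(N\log 2N)$ time. Any entry can be computed in $O(\log 2N)$ time.

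Here $P$ is a subsampled Hadamard matrix with random column signs, or the identity if that has fewer rows.

**Lemma 4 (Matrix Chernoff; [Tro12, Theorem 1.1]).** Let $X_j$ be independent positive semidefinite $s\times s$ matrices with $\|X_j\|\le b$ and $\mathbb E\sum_jX_j=I$. Then $\frac12I\preceq\sum_jX_j\preceq\frac32I$ with probability at least $1-2se^{-1/(12b)}$.

## 4 Technique Overview

We keep JL sketches of $U$, but use them only to propose candidates in rejection sampling. The law of an accepted candidate does not depend on the sketch. The adversary therefore learns essentially nothing about the sketch, and it remains accurate. This gives a safe estimate of one distance in $\tilde O(dT)$ time, which is too slow to repeat $n$ times.

To estimate many distances at once, we work with blocks of at most $d$ points. Random landmarks reduce the task to estimating inner products $\langle v_i,w\rangle_A$, where the $v_i$ are fixed when the block is built and $w$ depends on the query.

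For these $v_i$ we compute a substitute $\Gamma$ for their Gram matrix. The property that we need from $\Gamma$ does not mention $w$, so the adversary may learn $\Gamma$. It implies that some combination of fewer than $T$ columns of $\Gamma$ approximates all the inner products. We find this combination by perceptron steps. In each step, the hidden sketch proposes a badly fitted coordinate, and we check the proposal in $\tilde O(d)$ time.

A block costs $\tilde O(dT)$ per point to build and $\tilde O(dT)$ in total to query. The logarithmic method then handles point updates.

## 5 Hidden Sketches for Mahalanobis Norm Estimation

Let $G$ be an $m\times k$ matrix with $m=800\lambda^3$ and independent $\mathcal N(0,1/m)$ entries. Let $\Pi$ be given by Lemma 3 with $N=k$, $J=1$ and $\alpha=\theta$, so that it has $\tilde O(T)$ rows. We call $H=(G,\Pi)$ the *hidden randomness*.

We store $U$ and $\Pi U$. For each dyadic interval $I\subseteq[k]$ we also store $G_IU_I$, the product of the columns of $G$ and the rows of $U$ indexed by $I$. These matrices take $\tilde O(kd)$ time to compute, and $\tilde O(dT)$ time to update when a row of $U$ changes. Whenever a static structure stores a vector $v$, it also caches $\Pi Uv$, at cost $\tilde O(dT)$.

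Data that depend on $H$ affect the answers only through procedures of the following kind.

**Definition 5 (Blind procedure).** Consider a procedure whose input $z$ includes the current $U$. Let $\mu_z$ be a distribution that does not depend on $H$. Let $\Delta(H,z)$ be the total variation distance between $\mu_z$ and the law of the output given $H$. The procedure is *blind*, with *ideal law* $\mu_z$, if $\mathbb E_H\Delta(H,z)$ is negligible, uniformly over all fixed valid inputs $z$.

**Lemma 6 (Ideal execution).** Suppose that a randomized process, which may include the adversary, depends on $H$ only through the outputs of polynomially many blind calls. Its *ideal execution* answers each valid call with a fresh sample from $\mu_z$, and aborts at an invalid call. If the ideal execution aborts with negligible probability, then the real and ideal executions are at negligible total variation distance.

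*Proof.* Draw $H$ and run both executions with the same coins. While they agree, couple their next answers optimally given $H$. Each ideal answer has law $\mu_z$ whatever $H$ is, so the ideal execution is independent of $H$.

Let $z_j$ be its $j$-th input. The probability that the first disagreement occurs at a valid $j$-th call is at most $\mathbb E[\Delta(H,z_j)\mathbf 1\{z_j\text{ valid}\}]$. This is negligible by independence. Sum over $j$ and add the probability of aborting. ∎

**Lemma 7 (Rejection sampling).** Let $\omega_i\ge0$ be weights, not all zero, and let $\hat\omega_i\in[\omega_i/K,K\omega_i]$. A trial draws $i$ proportionally to $\hat\omega_i$. It then obtains a value $\xi\omega_i$, where $\xi\in[1/2,2]$ is fresh and its law does not depend on $i$. It accepts with probability $\xi\omega_i/(2K\hat\omega_i)$.

The first accepted index is distributed proportionally to $\omega_i$. With probability at least $1-e^{-\lambda}$, it appears within $\lceil4K^2\lambda\rceil$ trials.

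*Proof.* The acceptance probability lies in $[1/(4K^2),1]$. A trial draws and accepts $i$ with probability $\omega_i\,\mathbb E[\xi]/(2K\sum_j\hat\omega_j)$. ∎

We always stop after this many trials. A procedure that runs out of trials, or meets an undefined expression, returns an arbitrary answer. All our time bounds therefore hold in the worst case.

**Lemma 8 (Row and Norm).** There are blind procedures with the following ideal laws.

- Row$(v)$, for $Uv\ne0$, returns $a\in[k]$ with probability $(Uv)_a^2/\|Uv\|^2$. It takes $\tilde O(d)$ time.
- Norm$(v,\eta)$, for $\eta\in[\theta,1/2]$, returns $\xi\|v\|_A$, where $\xi\in[1-\eta,1+\eta]$ has a law depending only on $\eta$ and $\lambda$. It takes $\tilde O(d/\eta^2)$ time.

*Proof.* **Correctness.** Put $Z=\|Uv\|^2$, $\hat Z_I=\|G_IU_Iv\|^2$, $\hat Z=\hat Z_{[k]}$ and $\alpha=1/(10\lambda)$. By Lemma 2, except with negligible probability, $\hat Z_I=(1\pm\alpha)\|U_Iv\|^2$ for all dyadic $I$. Fix such an $H$. Then $\hat Z=0$ exactly when $Z=0$, and in that case Norm returns $0$.

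Otherwise, walk down from $[k]$, choosing each child $I$ proportionally to $\hat Z_I$. Let $\hat p_a$ be the probability of reaching leaf $a$. Each branching probability is within a factor $(1+\alpha)/(1-\alpha)\le e^{3\alpha}$ of its value under the true masses. Since $1+\log_2k\le\lambda$, the weight $\hat\omega_a=\hat Z\hat p_a$ is within a factor $e^{0.3}<2$ of $\omega_a=(U_av)^2$. Lemma 7 with $K=2$ and $\xi=1$ gives Row.

Each trial succeeds with probability $Z/(4\hat Z)$. Attach to each trial an independent exponential variable of rate $4\hat Z$, and add these variables up to and including the first success. Without the cap on trials, this geometric sum is exponential of rate $Z$. Its law no longer involves $H$.

Norm averages $M=\lceil4\lambda/\eta^2\rceil$ such sums and returns the inverse square root of the average. The result is distributed as $(\chi^2_{2M}/2M)^{-1/2}\|v\|_A$. By Lemma 2, the first factor lies in $[1-\eta,1+\eta]$ except with probability $2e^{-\lambda}$. Define $\xi$ by conditioning on that event.

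**Running time.** A trial computes $O(\log 2k)$ sketched masses and one coordinate $U_av$, which takes $\tilde O(d)$ time. ∎

**Lemma 9 (Nearest).** Let $S$ be a nonempty list of at most $d$ points with cached sketches. There is a blind procedure Nearest$(q,S)$ that takes $\tilde O(dT)$ time. Under its ideal law, it returns the first point at distance zero from $q$, if there is one. Otherwise it returns a $(1+1/\lambda)$-approximate nearest neighbor, except with negligible probability.

*Proof.* Put $p=2\lambda^2$. When no distance is zero, the ideal law is proportional to $\omega_x=\|q-x\|_A^{-p}$. The points farther than $1+1/\lambda$ times the minimum distance have total probability at most $d(1+1/\lambda)^{-p}\le de^{-\lambda}$.

To implement this law, compute $\hat d_x=\|\Pi Uq-\Pi Ux\|$ for all $x\in S$, in $\tilde O(dT)$ time. Except with negligible probability, each has relative error at most $\theta\le1/(4p)$, so zero distances are detected. Apply Lemma 7 with $K=2$, proposal weights $\hat d_x^{-p}$, and values $\mathrm{Norm}(q-x,1/(4p))^{-p}$. Its hypotheses hold because $(1\pm1/(4p))^{-p}\in[1/2,2]$. The Norm calls concern only the $|S|$ fixed vectors $q-x$, so replacing them by ideal calls adds negligible error. They take $\tilde O(d)$ time in total. ∎

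## 6 Static Mahalanobis Distance Estimation

In this section $U$ is fixed. Probabilities refer to the ideal execution, and running times to the real one.

### 6.1 Inner products

Let $v_1,\dots,v_s$ be a list that is closed under negation, with $s\le2d$ and $\|v_i\|_A\le1$. Let $V$ be the $k\times s$ matrix with columns $Uv_i$. We never form $V$.

Call a positive semidefinite $s\times s$ matrix $\Gamma$ a *surrogate* for the list if:

1. $\Gamma_{ii}\le6$ for all $i$;
2. $\|V\nu\|^2\le8\,\nu^\top\Gamma\nu+T$ for every $\nu\in\mathbb Z_{\ge0}^s$ with $\sum_i\nu_i=T$;
3. rows $i$ and $i'$ of $\Gamma$ are opposite whenever $v_{i'}=-v_i$.

**Lemma 10 (Surrogate).** In $\tilde O(sdT)$ time one can compute a matrix that is a surrogate, except with negligible probability.

*Proof.* Put $R=32\lambda+1$ and $M=160\lambda sT$. The algorithm has four steps.

1. For $r\in[R]$, form $z_r=\sum_ig_{ri}v_i$ with fresh standard Gaussians $g_{ri}$, and let $\sigma_r=\mathrm{Norm}(z_r,1/4)$. Put $\Sigma=\sum_r\sigma_r^2$. If $\Sigma=0$, return $\Gamma=0$.
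2. Independently for $j\in[M]$, choose $r$ with probability $\sigma_r^2/\Sigma$, and let $a_j=\mathrm{Row}(z_r)$.
3. Let $\tilde U$ have rows $U_{a_j}/\sqrt{M\tilde\pi_{a_j}}$, where $\tilde\pi_a=\sum_r(U_az_r)^2/\Sigma$.
4. Draw a fresh $P$ from Lemma 3 with $N=M$, $J=s^T+s$ and $\alpha=1/2$. Return the Gram matrix $\Gamma$ of the vectors $(P\tilde U)v_i$.

**Running time.** Steps 1–3 take $\tilde O(Md)$ time, since $\tilde\pi_a$ is needed only for sampled rows. The matrix $P$ has $\tilde O(T)$ rows. Computing $P\tilde U$ one column at a time takes $\tilde O(Md)$ time and $\tilde O(dT)$ working space. Applying it to the $v_i$ takes $\tilde O(sdT)$ time, and forming $\Gamma$ takes $\tilde O(s^2T)$. As $s\le2d$, the total is $\tilde O(sdT)$.

**Correctness.** Property 3 holds by linearity. By Lemma 2, except with negligible probability,
$$\tfrac12R\|V_a\|^2\le\sum_r(U_az_r)^2\le\tfrac32R\|V_a\|^2\qquad\text{for all }a\in[k].$$
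Assume this. If $\Sigma=0$, then $V=0$ and we are done.

Otherwise let $\pi$ be the law of $a_j$. Each $\sigma_r^2$ is within a factor $2$ of $\|Uz_r\|^2$. Hence $\pi_a$ is within a factor $2$ of $\tilde\pi_a$, and $\Sigma\le3R\|V\|_F^2\le3Rs$. It follows that $\pi_a\ge\|V_a\|^2/(12s)$.

Let $\hat V$ have rows $V_{a_j}/\sqrt{M\pi_{a_j}}$. Put $W=V^\top V+I/T$ and
$$X_j=\frac1M\,W^{-1/2}\Big(\frac{V_{a_j}^\top V_{a_j}}{\pi_{a_j}}+\frac IT\Big)W^{-1/2}.$$
Then $\mathbb E\sum_jX_j=I$. Since $W^{-1}\preceq TI$, we have $\|X_j\|\le(12sT+1)/M\le1/(12\lambda)$. By Lemma 4, except with negligible probability,
$$\tfrac12W\preceq\hat V^\top\hat V+I/T\preceq\tfrac32W.$$
This gives $\|\hat Ve_i\|^2\le2$ for all $i$. For every $\nu$ in property 2, it gives
$$\|V\nu\|^2\le2\|\hat V\nu\|^2+\|\nu\|^2/T\le2\|\hat V\nu\|^2+T.$$

Replacing $\pi$ by $\tilde\pi$ in the row weights changes each squared norm by a factor of at most $2$. There are at most $s^T$ vectors $\nu$ in property 2. So by Lemma 3, except with negligible probability,
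$$\tfrac14\|\hat V\nu\|^2\le\nu^\top\Gamma\nu\le3\|\hat V\nu\|^2$$
for all these vectors and for $\nu=e_1,\dots,e_s$. Properties 1 and 2 follow. ∎

**Lemma 11 (Inner products).** Fix a surrogate $\Gamma$ and any $w$ with $\|w\|_A\le1$. Put $b_i^*=\langle v_i,w\rangle_A$. In $\tilde O(dT)$ time, using $H$ only through blind calls, one can compute a vector $y\in\mathbb R^s$. Except with negligible probability, all calls are valid and $\|y-b^*\|_\infty\le2\lambda\theta$.

*Proof.* Let $Z=\|w\|_A^2$ and $\sigma=\mathrm{Norm}(w,\theta)$. If $\sigma=0$, return $y=0$.

**Targets.** Put $R=32\lambda+1$. For $r\in[R]$ and $j\in[T]$, draw $a_{rj}=\mathrm{Row}(w)$. Define
$$f_r=\frac{\sigma^2}{T}\sum_{j=1}^T\frac{U_{a_{rj}}^\top}{U_{a_{rj}}w}\in\mathbb R^d,\qquad b_i=\operatorname*{median}_{r\in[R]}\,\langle f_r,v_i\rangle .$$
We compute the vectors $f_r$. We evaluate a target $b_i$ only on demand, in $\tilde O(d)$ time.

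For $a=\mathrm{Row}(w)$, the variable $Z\,(U_av_i)/(U_aw)$ has mean $b_i^*$ and second moment at most $Z\|v_i\|_A^2\le1$. By Chebyshev's inequality, an average of $T$ copies is within $2\theta$ of $b_i^*$ with probability at least $3/4$. By Hoeffding's inequality, the median of $R$ such averages is within $2\theta$, except with probability $e^{-R/8}$. Also $|\sigma^2/Z-1|\le3\theta$ and $|b_i^*|\le1$. Hence, except with negligible probability,
$$\|b-b^*\|_\infty\le6\theta.\tag{1}$$

**A blind selection step.** Define Pick$(y)$ to have the ideal law proportional to $\omega_i=\exp((b_i-y_i)/\theta)$. Its input includes $w$, the $v_i$ and the $f_r$. The input is valid if the norm bounds and (1) hold.

To implement Pick, compute the hidden values $\hat b_i=\langle\Pi Uv_i,\Pi Uw\rangle$ once. For a fixed valid input, apply Lemma 3 to the vectors $U(v_i\pm w)$. By polarization, $\|\hat b-b^*\|_\infty\le\theta$, except with negligible probability. Then $\hat\omega_i=\exp((\hat b_i-y_i)/\theta)$ is within a factor $e^7$ of $\omega_i$. Lemma 7 with $K=e^7$ shows that Pick is blind. A call costs $\tilde O(s+d)$, because it evaluates only $O(\lambda)$ targets.

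**Fitting.** Start with $y^0=0$. For $t=1,\dots,T$, set
$$i_t=\mathrm{Pick}(y^{t-1}),\qquad y^t=y^{t-1}+\theta\,\Gamma e_{i_t}.$$
Return $y=y^{t-1}$ for the $t$ that minimizes $b_{i_t}-y^{t-1}_{i_t}$.

**Running time.** The vectors $f_r$, the values $\hat b_i$, and the $T$ iterations each cost $\tilde O((s+d)T)=\tilde O(dT)$.

**Correctness.** Assume (1). Under the ideal law of Pick, except with probability $Tse^{-\lambda}$,
$$\max_i\,(b_i-y_i^{t-1})\le b_{i_t}-y_{i_t}^{t-1}+\lambda\theta\qquad\text{for all }t.\tag{2}$$

Let $\nu=\sum_te_{i_t}$ and $\beta=(\nu^\top\Gamma\nu)^{1/2}$. Property 2 gives
$$\sum_tb^*_{i_t}=\langle V\nu,Uw\rangle\le3\beta+\sqrt T.$$
Property 1 gives
$$\sum_ty^{t-1}_{i_t}=\theta\sum_{t'<t}\Gamma_{i_ti_{t'}}=\frac\theta2\Big(\beta^2-\sum_t\Gamma_{i_ti_t}\Big)\ge\frac\theta2\beta^2-3\sqrt T.$$
Subtract, and use $3\beta-\theta\beta^2/2\le9/(2\theta)$. This yields
$$\frac1T\sum_t\big(b^*_{i_t}-y^{t-1}_{i_t}\big)\le9\theta .$$

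By (1), the selected $t$ has $b_{i_t}-y^{t-1}_{i_t}\le15\theta$. By (2) and (1), every $i$ then satisfies $b_i^*-y_i\le(\lambda+21)\theta\le2\lambda\theta$. Finally, replacing $v_i$ by $-v_i$ negates $b_i^*$ and, by property 3, negates $y_i$. So the bound holds in absolute value. ∎

### 6.2 From inner products to distances

Let $B$ be a list of $s\le d$ points, where repeated points count separately. For each $j=0,\dots,\lceil\log_2s\rceil+1$, draw $16\lambda$ sublists, each keeping every point independently with probability $2^{-j}$. Let $\mathcal S$ be the family of nonempty sublists drawn. For $S\in\mathcal S$ and $x\in B$, compute the *landmark* $o_S(x)=\mathrm{Nearest}(x,S)$.

**Lemma 12 (Common landmarks).** Except with negligible probability, for all $x,x'\in B$ there is an $S\in\mathcal S$ with
$$o_S(x)=o_S(x')\qquad\text{and}\qquad\|x-o_S(x)\|_A\le\lambda\|x-x'\|_A.$$

*Proof.* Let $D=\|x-x'\|_A$. If $D=0$, take $S=B$, which is drawn at $j=0$.

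Otherwise let $B_t$ consist of the points of $B$ within distance $4tD$ of $x$. Since $1\le|B_t|\le s$, some integer $0\le t\le\log_2s$ has $|B_{t+1}|\le2|B_t|$. Note that $4t+1\le\lambda$. Choose $j$ with $2|B_{t+1}|\le2^j<4|B_{t+1}|$.

A sublist drawn at rate $2^{-j}$ meets $B_{t+1}$ in exactly one point $o$, with $o\in B_t$, with probability
$$|B_t|\,2^{-j}(1-2^{-j})^{|B_{t+1}|-1}\ge\tfrac18\cdot\tfrac12.$$
So some $S$ does this, except with probability $e^{-\lambda}$. Both $x$ and $x'$ are within $(4t+1)D$ of $o$. Both are farther than $(4t+3)D$ from the rest of $S$. Thus $o$ is the only $(1+1/\lambda)$-approximate nearest neighbor of either point. Apply Lemma 9 and a union bound over pairs. ∎

**Theorem 13 (Blocks).** For $s\le d$ points, one can build a data structure, called a *block*, in $\tilde O(sdT)$ time. It is *sound* except with negligible probability. Given a sound block and any $q$, a query takes $\tilde O(dT)$ time. Except with negligible probability over the query's own coins, it makes only valid calls and returns $(1\pm\epsilon)$-estimates of all $s$ distances.

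*Proof.* **Construction.** Compute the landmarks. For each $S\in\mathcal S$ and $x\in B$, store
$$\rho_{S,x}=\mathrm{Norm}(x-o_S(x),\theta),\qquad v_{S,x}=\frac{x-o_S(x)}{2\rho_{S,x}}.$$
Here and below, such a quotient is defined to be $0$ if its denominator is $0$. Thus $\|v_{S,x}\|_A\le1$. For each $S$, apply Lemma 10 to the list $(\pm v_{S,x})_{x\in B}$.

The block is *sound* if the conclusion of Lemma 12 holds and all these matrices are surrogates. Soundness does not refer to any query.

**Query.** Let $c=\mathrm{Nearest}(q,B)$. For each $S$, compute
$$\sigma_S=\mathrm{Norm}(q-o_S(c),\theta),\qquad w_S=\frac{q-o_S(c)}{2\sigma_S}.$$
Use Lemma 11 to obtain estimates $y_{S,x}$ of $\langle v_{S,x},w_S\rangle_A$. For each $x$, among the sublists with $o_S(x)=o_S(c)$, choose the one that minimizes $\rho_{S,x}$. Return $\sqrt{\max(0,E_x)}$, where
$$E_x=\rho_{S,x}^2+\sigma_S^2-8\rho_{S,x}\sigma_S\,y_{S,x}.$$

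**Running time.** We have $|\mathcal S|=\tilde O(1)$, so both bounds follow from Lemmas 8–11.

**Correctness.** Assume that the query's applications of Lemmas 9 and 11 succeed. Fix $x$ and let $D=\|q-x\|_A$. Then $\|q-c\|_A\le2D$, so $\|x-c\|_A\le3D$. By soundness, $x$ and $c$ share a landmark within $3\lambda D$ of $x$. The chosen landmark $o$ therefore satisfies
$$\|x-o\|_A\le\tfrac{1+\theta}{1-\theta}\,3\lambda D\le4\lambda D,\qquad\|q-o\|_A\le5\lambda D.$$
We have the exact identity
$$D^2=\|x-o\|_A^2+\|q-o\|_A^2-8\rho_{S,x}\sigma_S\langle v_{S,x},w_S\rangle_A.$$
Comparing it with $E_x$ term by term gives
$$|E_x-D^2|\le\big(3\theta\cdot41\lambda^2+8(1+\theta)^2\cdot20\lambda^2\cdot2\lambda\theta\big)D^2\le500\lambda^3\theta D^2\le\epsilon D^2.$$
This includes the case $D=0$. Taking square roots proves the claim. ∎

## 7 Online Adaptive Mahalanobis Distance Maintenance

**Theorem 14 (Main result).** Let $\epsilon,\delta\in(0,1)$ and $Q\ge1$. There is a data structure for Definition 1 that uses $\tilde O((n+k)d+(n+d)/\epsilon^2)$ space and has the following worst-case running times.

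- Initialize takes $\tilde O(kd+nd/\epsilon^2)$.
- UpdateU takes $\tilde O(nd/\epsilon^2)$.
- UpdateX takes $\tilde O(d/\epsilon^2)$.
- QueryAll takes $\tilde O((n+d)/\epsilon^2)$.
- QueryPair takes $\tilde O(d/\epsilon^2)$. This improves to $O(1)$ if $n\le d$, and to $\tilde O(\epsilon^{-2})$ if the sequence of updates is fixed in advance.
- SampleExact takes $\tilde O(d)$.

For any $Q$ adaptively chosen updates and queries, with probability at least $1-\delta$, every estimate is within a factor $1\pm\epsilon$ of the true distance. Moreover, the whole interaction is within total variation distance $\delta$ of one in which each SampleExact answer, given the past, has exactly the required law. The hidden factors are polynomial in $\log(2ndQ/(\epsilon\delta))$.

**The data structure.** We keep the hidden sketches of Section 5 and the search trees of Section 8. We split $[n]$ into $\lceil n/d\rceil$ fixed groups of at most $d$ indices.

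A group of size $g$ has levels $\ell=0,\dots,L$, where $L=\lceil\log_2g\rceil$. Each level has one active block and at most one block under construction. The group has a clock $t$ that counts its point updates. It also records the time $\tau_i$ at which each of its points last changed. Point values are stored in immutable records, to which blocks hold pointers.

To *reset* a group, set $t$ and all $\tau_i$ to $0$, and discard its blocks. Then build an active level-$L$ block on all its points, and leave the lower levels empty. All these levels have start time $0$.

On UpdateX$(z,i)$, the group of $i$ increments $t$ and sets $x_i=z$ and $\tau_i=t$. It then does the following at each level $\ell$.

1. If a block is under construction, run a $2^{-\ell}$ fraction of the worst-case time budget for building it.
2. If $2^\ell$ divides $t$, make that block active, if there is one. Then start a new block with start time $t$. It holds the current values of all the group's points if $\ell=L$. Otherwise it holds those $x_j$ with $\tau_j>\max(0,t-2^{\ell+2})$.

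*Proof of Theorem 14.* Lemmas 15–19 give the time bounds and prove correctness in the ideal execution. That execution makes polynomially many calls. It errs or aborts with negligible probability, and its samples are exact. Lemma 6 transfers these conclusions to the real execution.

For space, the hidden matrices use $\tilde O(kd+dT)$ words. A block of $s$ points uses $\tilde O(sd+sT)$ words, and $\tilde O(dT)$ more while it is being built. Summing over groups and levels gives the stated bound. ∎

**Lemma 15 (Initialize and UpdateU time).** Initialize takes $\tilde O(kd+ndT)$ time, and UpdateU takes $\tilde O(ndT)$ time.

*Proof.* Initialize computes the hidden sketches in $\tilde O(kd)$ time. UpdateU modifies them in $\tilde O(dT)$ time. Both then reset every group, which takes $\tilde O(ndT)$ time by Theorem 13. ∎

**Lemma 16 (UpdateX time).** UpdateX takes $\tilde O(dT)$ time.

*Proof.* A level-$\ell$ block has at most $\min(g,2^{\ell+2})$ points. Its construction takes $\tilde O(2^\ell dT)$ time and is spread over $2^\ell$ updates. Selecting its points and copying their pointers takes $O(g)=O(d)$ time. There are $O(\log 2d)$ levels. ∎

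**Lemma 17 (QueryAll).** QueryAll takes $\tilde O((n+d)T)$ time. In the ideal execution, all its answers are correct, except with negligible probability.

*Proof.* In each group we query all active blocks. We also call $\mathrm{Norm}(q-x_i,\theta)$ for the most recently changed point, if any. For every other index, we report the estimate from a block that holds its current value.

**Running time.** Theorem 13 gives a total of $\lceil n/d\rceil\cdot\tilde O(dT)=\tilde O((n+d)T)$.

**Correctness.** We first show that such a block exists. Let $t_\ell\ge0$ be the start time of the active level-$\ell$ block. The schedule ensures that $t_\ell>t-2^{\ell+1}$. In particular, only the most recently changed point can have $\tau_i>t_0$.

For any other $i$, take the largest $\ell$ with $\tau_i\le t_\ell$. The point $x_i$ has not changed since that block was started. If $\ell=L$, the block contains it. If $\ell<L$, then
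$$\tau_i>t_{\ell+1}\ge\max(0,\,t_\ell-2^{\ell+2}),$$
so again the block contains it.

A construction depends only on its own coins, its points and $U$. The points and $U$ stay fixed until the block is discarded. We may therefore analyze the construction as if it finished at its start time. By Theorem 13 and a union bound, all blocks are sound, except with negligible probability. Soundness applies to every $q$, however it was chosen, and each query uses fresh coins. A second union bound, over queries, finishes the proof. ∎

**Lemma 18 (QueryPair).** QueryPair meets the guarantees of Theorem 14.

*Proof.* In general, return $\mathrm{Norm}(x_i-x_j,\theta)$.

If $n\le d$, keep a table of all pairwise estimates. After UpdateX$(z,i)$, refresh row and column $i$ using QueryAll$(z)$, at cost $\tilde O(dT)$. After Initialize or UpdateU, fill the table with $n$ such queries.

If the updates are fixed in advance, draw an independent copy $\Pi'$ of $\Pi$, which is not part of $H$. Maintain $\Pi'U$ and all $\Pi'Ux_i$, which fits within the stated bounds. Return $\|\Pi'Ux_i-\Pi'Ux_j\|$. At most $(Q+1)n^2$ fixed vectors $U(x_i-x_j)$ ever occur, so Lemma 3 and a union bound cover all of them. ∎

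**Remarks.** If $\epsilon^{-2}>k$, one can store the images $Ux_i$ and compute distances exactly, keeping only $G$ and its trees for sampling. Thus $\epsilon^{-2}$ may be replaced by $\min(\epsilon^{-2},k)$ throughout Theorem 14.

If no bound $Q$ is known, reinitialize after every $(n+k)d$ operations. This adds $\tilde O(\epsilon^{-2})$ amortized time. Each operation in an arbitrarily long interaction is then correct with probability at least $1-\delta$, and the logarithmic factors do not depend on the length of the interaction.

## 8 Sampling

The multiplicative error of Norm has the same law for every vector. It therefore cancels in rejection sampling, and we can sample without computing any distance exactly.

**Lemma 19 (SampleExact).** There is a blind procedure that takes $\tilde O(d)$ time and whose ideal law is that of SampleExact$(q)$. Its auxiliary data use $\tilde O(n)$ space. They cost $\tilde O(d)$ time per UpdateX, and $\tilde O(nd)$ time per Initialize or UpdateU.

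*Proof.* For each $j\in[m]$, keep a balanced search tree on the $n$ keys $(GUx_i)_j$. Each node stores the size and the key sum of its subtree. UpdateX changes one key in each tree. Initialize and UpdateU rebuild the trees. This gives the maintenance bounds.

**Correctness.** Put $\hat\omega_i=\sqrt{\pi/(2m)}\,\|GU(q-x_i)\|_1$. For a fixed input, Lemma 2 gives $\hat\omega_i\in[d_i/2,2d_i]$ for all $i$, except with negligible probability. If these weights sum to zero, return $\bot$.

Otherwise apply Lemma 7 with $K=2$, target weights $d_i$, and values $\mathrm{Norm}(q-x_i,1/2)$. The Norm calls concern only $n$ fixed vectors, so replacing them by ideal calls adds negligible error. The accepted index then has law $d_i/\sum_jd_j$.

**Running time.** Compute $c=GUq$ in $\tilde O(d)$ time. Searching for $c_j$ splits tree $j$ into $O(\log 2n)$ pieces. Each piece is a single node, or a whole subtree whose keys lie on one side of $c_j$. For a piece, and for any subtree within it,
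$$\sum|\text{key}-c_j|=|\text{key sum}-c_j\cdot\text{size}|.$$
Choose a piece from all $m$ trees proportionally to this quantity, and descend within it by the same rule. This draws $i$ proportionally to $\hat\omega_i$ in $\tilde O(1)$ time. There are $O(\lambda)$ trials, and each makes one Norm call of cost $\tilde O(d)$. ∎

## 9 Conclusion

At constant accuracy, all Mahalanobis distances from a query can be estimated under adaptive queries and updates as quickly as with an ordinary JL sketch, up to logarithmic factors. Two questions remain open. The first is whether UpdateU can run in $\tilde O(nd+(n+d)/\epsilon^2)$ time, as it does without adaptivity. The second is whether QueryPair can run in $\tilde O(\epsilon^{-2})$ time under adaptive updates when $n\gg d$, without slowing UpdateX.
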